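# A Short Proof That Open Loop Scheduling Is Optimal in Worst-Case Remote Estimation of a Linear Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor observes an autoregressive source driven by bounded noise, and may send the exact state to a remote estimator at most $K$ times over a finite horizon. The cost is the largest estimation error over all times and all noise sequences. For scaled orthogonal dynamics and noise in Euclidean balls, Gagrani, Ouyang, Rasouli and Nayyar proved that an open loop schedule and a Kalman-like estimator are jointly optimal. Their proof solves a minimax dynamic program whose states are sets. We give a short proof of the same theorem using only the triangle inequality and a count of transmissions. The argument also shows that an open loop schedule remains optimal for time-varying linear dynamics, any norm and any bounded noise sets, provided the noise values at different times can be chosen independently.

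## I. Introduction

A battery-powered sensor can afford to report only some of its measurements, so the reporting times have to be chosen well. Under a *pull* protocol the estimator chooses them, as in classical measurement scheduling [2]. Under a *push* protocol the sensor chooses them after seeing the source. The push problem is harder because silence can itself carry information. For stochastic sources with suitable symmetry, threshold rules are known to be optimal [3], [4].

Gagrani, Ouyang, Rasouli and Nayyar [1] studied the push problem with bounded noise and a worst-case cost. For scaled orthogonal dynamics and noise in balls, they showed that the transmission times can be fixed in advance without loss [1, Theorem 2]. Their proof develops a minimax dynamic program in the tradition of [5] and reduces the two decision-makers to one by the common information approach [4], [6]. It then shows that the value functions depend on a set only through its radius, and identifies the reduced program with a deterministic control problem. This is the only earlier proof we know. Later work on decentralized minimax control, such as [7], also proceeds by dynamic programming.

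In this paper we prove the theorem directly. Given any strategies with cost $c$, we form the schedule that transmits only when its own worst-case error would otherwise exceed $c$. Its transmission times cut the horizon into blocks. In each block, one of two opposite noise sequences forces the given sensor to transmit, so the schedule is within budget. No value function, information state or coordinator is needed, and no result of [1] is used.

The ingredients have precedents. Comparing two opposite inputs that yield the same data is standard in optimal recovery, where it is used to bound the advantage of adaptive measurements [8], [9]. There a measurement is selected from earlier measured values, which corresponds to the pull protocol. Our counting step is the classical greedy argument for piercing intervals by points. The closest argument we know in networked control is due to Antunes and Hespanha [10]. In an $\ell_2$-gain problem, under a regularity assumption on the scheduler, they construct a disturbance that forces either a large gain or frequent transmissions. Our contribution is to show that these elementary ideas give the whole of [1, Theorem 2].

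*Organization:* Section II states the estimation problem and Section III its deterministic counterpart. Section IV proves the theorem and then extends it. Section V concludes.

*Notation:* We write $X_{a:b}$ for $(X_a,\dots,X_b)$ and $(s,t]$ for $\{s+1,\dots,t\}$. Empty sums are zero and zeroth powers are the identity. The norm is Euclidean unless stated otherwise. All references to the contents of [1] are to its arXiv version.

## II. Problem Formulation

The model is that of [1]. Over the horizon $\mathcal T=\{1,\dots,T\}$, the source $X_t\in\mathbb R^n$ satisfies

$$X_t=\lambda AX_{t-1}+N_t,\qquad X_0=0, \tag{1}$$

with $\lambda\in\mathbb R$ and $A$ orthogonal. Numbers $a_1,\dots,a_T\ge0$ are given, and the noise may be any sequence with $\|N_t\|\le a_t$ for all $t$. We call such sequences, and their initial segments, *admissible*.

The sensor starts with energy $E_1=K$, a nonnegative integer. At time $t$ it selects

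$$U_t=f_t(X_{1:t},E_{1:t},Y_{1:t-1})\in\{0,1\},$$

where $E_{t+1}=E_t-U_t$, and $U_t=0$ is required when $E_t=0$. Thus it transmits at most $K$ times on every admissible noise sequence. The estimator receives $Y_t=X_t$ if $U_t=1$ and a blank symbol $Y_t=\epsilon$ if $U_t=0$. It outputs $\hat X_t=g_t(Y_{1:t})$.

**Problem 1.** Find strategies $\mathbf f=(f_1,\dots,f_T)$ and $\mathbf g=(g_1,\dots,g_T)$ that minimize

$$J(\mathbf f,\mathbf g)=\sup_{N_{1:T}}\ \max_{t\in\mathcal T}\|X_t-\hat X_t\|.$$

Once the strategies are fixed, $X_{1:t}$, $U_{1:t}$ and $Y_{1:t}$ are determined by $N_{1:t}$. Also, iterating (1) gives

$$X_t=(\lambda A)^{t-s}X_s+\sum_{j=s+1}^t(\lambda A)^{t-j}N_j,\qquad 0\le s\le t\le T. \tag{2}$$

## III. An Equivalent Problem

A *schedule* is a sequence $u\in\{0,1\}^T$. It is *feasible* if it has at most $K$ ones. A schedule drives the scalar system

$$X^d_1=a_1,\qquad X^d_{t+1}=|\lambda|(1-u_t)X^d_t+a_{t+1}.$$

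The following is Problem 3 of [1]. Its equivalence to Problem 1 is part of Theorem 1 below.

**Problem 2.** Find a feasible schedule that minimizes $J^d(u)=\max_{t\in\mathcal T}(1-u_t)X^d_t$.

A minimizer exists because there are finitely many schedules. Let $\ell(t)$ be the last time $s\le t$ with $u_s=1$, and let $\ell(t)=0$ if there is none. Unrolling the recursion gives

$$J^d(u)=\max_{t\in\mathcal T}r(\ell(t),t),\qquad\text{where}\quad r(s,t):=\sum_{j=s+1}^t|\lambda|^{t-j}a_j. \tag{3}$$

## IV. Globally Optimal Strategies

For a feasible schedule $u$, let $\mathbf f^u$ be the open loop strategy $U_t=u_t$. Let $\mathbf g^*$ be the estimator defined by $\hat X_0=0$ and

$$\hat X_t=\begin{cases}Y_t&\text{if }Y_t\ne\epsilon,\\ \lambda A\hat X_{t-1}&\text{if }Y_t=\epsilon.\end{cases}$$

The proof has three steps. The first is a routine calculation that also appears in [1, Appendix D]. The other two replace the dynamic programming analysis.

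**Step 1: The cost of a schedule**

**Lemma 1.** *For every feasible schedule $u$, we have $J(\mathbf f^u,\mathbf g^*)\le J^d(u)$.*

*Proof.* With $s=\ell(t)$, the estimate is $\hat X_t=(\lambda A)^{t-s}X_s$. Hence $X_t-\hat X_t$ is the sum in (2). Since $A$ preserves norms, this sum has norm at most $r(s,t)$. Now apply (3). ∎

**Step 2: Forcing a transmission**

**Lemma 2.** *Fix any strategies $(\mathbf f,\mathbf g)$, and let $0\le s<t\le T$ satisfy $r(s,t)>J(\mathbf f,\mathbf g)$. Then every admissible $n_{1:s}$ has an admissible extension $n_{1:t}$ on which the sensor transmits at some time in $(s,t]$.*

*Proof.* Write $\lambda A=|\lambda|R$, where $R=\pm A$ is orthogonal, and fix a unit vector $v$. Consider the two admissible extensions

$$n_j^\pm=\pm a_jR^{\,j-t}v,\qquad j\in(s,t].$$

They share the state $x_s$, and by (2) they lead to

$$x_t^\pm=(\lambda A)^{t-s}x_s\pm r(s,t)\,v.$$

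Suppose the sensor is silent throughout $(s,t]$ on both. The estimator then receives the same $Y_{1:s}$ in both cases, followed by blanks, so it outputs the same $\hat x_t$. Both extensions can be completed by zeros up to time $T$, so both errors are at most $J(\mathbf f,\mathbf g)$. Therefore

$$2r(s,t)=\|x_t^+-x_t^-\|\le\|x_t^+-\hat x_t\|+\|x_t^--\hat x_t\|\le2J(\mathbf f,\mathbf g),$$

contrary to the hypothesis. ∎

**Step 3: Counting transmissions**

**Theorem 1** ([1, Theorem 2]). *Let $u^*$ be any optimal schedule for Problem 2. Then $(\mathbf f^{u^*},\mathbf g^*)$ is globally optimal for Problem 1, and its cost is $J^d(u^*)$.*

*Proof.* Take any strategies $(\mathbf f,\mathbf g)$ and put $c=J(\mathbf f,\mathbf g)$. Starting from $t_0=0$, define

$$t_i=\min\{t\in(t_{i-1},T]:\ r(t_{i-1},t)>c\} \tag{4}$$

for as long as this set is nonempty. This gives times $t_1<\dots<t_m$, possibly with $m=0$. Let $u$ be the schedule with ones at exactly these times. By (4), $r(\ell(t),t)\le c$ whenever $u_t=0$, while $r(\ell(t),t)=0$ whenever $u_t=1$. Hence $J^d(u)\le c$.

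Apply Lemma 2 to the blocks $(t_0,t_1],\dots,(t_{m-1},t_m]$ in order, each time extending the noise already chosen, and complete the sequence by zeros. An extension does not alter earlier decisions of the sensor. We thus obtain a single admissible noise sequence on which $\mathbf f$ transmits in each of $m$ disjoint blocks. So $m\le K$, and $u$ is feasible.

Lemma 1 and the optimality of $u^*$ now give

$$J(\mathbf f^{u^*},\mathbf g^*)\le J^d(u^*)\le J^d(u)\le J(\mathbf f,\mathbf g).$$

This proves optimality. Taking $(\mathbf f,\mathbf g)=(\mathbf f^{u^*},\mathbf g^*)$ gives the value of the cost. ∎

**Remark 1.** Lemma 2 does not require a transmission at time $s$. Its two trajectories share their entire past up to $s$, so nothing signaled earlier can separate them. This is why the proof never needs to compute what the estimator knows, or where in a block the forced transmission falls.

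**Remark 2.** For any tolerance $c\ge0$, let $m(c)$ be the number of times produced by (4). Then $m(c)$ is the smallest budget with which cost at most $c$ is achievable. It suffices by Lemma 1. It is necessary because the count in Step 3 applies whenever $J(\mathbf f,\mathbf g)\le c$.

### A. General linear sources

Step 3 uses the source only through Lemmas 1 and 2, so the argument extends. Keep the communication model, let $\|\cdot\|$ be any norm on $\mathbb R^n$, and replace (1) by

$$X_t=A_tX_{t-1}+N_t,\qquad X_0=0,\qquad N_{1:T}\in\mathcal B_1\times\dots\times\mathcal B_T. \tag{5}$$

Here the $A_t$ are arbitrary known matrices and the $\mathcal B_t\subset\mathbb R^n$ are nonempty bounded sets. Put $\Phi(t,s)=A_t\cdots A_{s+1}$, with $\Phi(t,t)=I$, and define

$$D(s,t)=\Big\{\sum_{j=s+1}^t\Phi(t,j)n_j:\ n_j\in\mathcal B_j\Big\},\qquad \bar r(s,t)=\min_{z\in\mathbb R^n}\ \sup_{d\in D(s,t)}\|d-z\|.$$

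The minimum exists because the supremum is continuous in $z$ and tends to infinity with $\|z\|$. Let $z(s,t)$ be a minimizer.

**Theorem 2.** *For the source (5), let $u^*$ minimize $\max_{t\in\mathcal T}\bar r(\ell(t),t)$ over feasible schedules. Then $\mathbf f^{u^*}$ and the estimator*

$$\hat X_t=\Phi(t,\ell(t))X_{\ell(t)}+z(\ell(t),t) \tag{6}$$

*are jointly optimal, and their cost equals that minimum. If $\mathcal B_t=-\mathcal B_t$ for every $t$, one may take $z\equiv0$.*

*Proof.* See the Appendix. ∎

**Remark 3.** It is stated without proof in [1, Remark 6] that the optimal strategies are unchanged when the balls are replaced by symmetric sets of the same radii. Theorem 2 confirms this for the estimator and for the open loop form of the schedule. The transmission times, however, can change. Take $n=2$, $\lambda A=I$, $T=3$, $K=1$ and $(a_1,a_2,a_3)=(6,3,4)$. With balls, transmitting at time $1$, $2$ or $3$ costs $7$, $6$ or $9$. With the segments $[-6,6]\times\{0\}$, $[-3,3]\times\{0\}$ and $\{0\}\times[-4,4]$, the costs are $5$, $6$ and $9$. The best time moves from $2$ to $1$.

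## V. Conclusion

We gave an elementary proof of the optimality theorem of [1]. Any sensor that guarantees a given error can be forced to transmit at least as often as the greedy open loop schedule for that error. The same count applies to every linear source of the form (5), as long as the sensor observes and transmits the state exactly.

## Appendix: Proof of Theorem 2

We check Lemmas 1 and 2 with $\bar r$ in place of $r$, taking $\max_t\bar r(\ell(t),t)$ as the definition of $J^d$. In place of (2) we have

$$X_t=\Phi(t,s)X_s+\sum_{j=s+1}^t\Phi(t,j)N_j.$$

Under a feasible schedule and the estimator (6), the error at time $t$ is $d-z(\ell(t),t)$ for some $d\in D(\ell(t),t)$. Its norm is at most $\bar r(\ell(t),t)$. This is Lemma 1.

For Lemma 2, fix $(\mathbf f,\mathbf g)$ and an admissible $n_{1:s}$, and suppose that no admissible extension causes a transmission in $(s,t]$. All extensions then give the same estimate $\hat x_t$, while the state at time $t$ ranges over $\Phi(t,s)x_s+D(s,t)$. Hence

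$$J(\mathbf f,\mathbf g)\ge\sup_{d\in D(s,t)}\big\|d-\big(\hat x_t-\Phi(t,s)x_s\big)\big\|\ge\bar r(s,t).$$

This is the contrapositive of Lemma 2.

Since $\bar r(t,t)=0$, the proof of Theorem 1 now applies as written, except that noise sequences are completed by arbitrary elements of the $\mathcal B_j$ instead of zeros.

Finally, if every $\mathcal B_t$ is symmetric, then so is $D(s,t)$. For any $z$ and any $d\in D(s,t)$,

$$\|d\|\le\tfrac12\big(\|d-z\|+\|-d-z\|\big)\le\sup_{d'\in D(s,t)}\|d'-z\|.$$

So $z=0$ is a minimizer. ∎
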